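# Is There a Paradox in the Leaves? Rate-Optimal Tests for Simpson's Paradox with Many Subgroups

Claude

*Autonomous unpublished manuscript*

**Abstract:** Trees search for Simpson's paradox by inspecting subgroups one at a time. With several confounders the subgroups become small, and neither the presence nor the absence of an observed reversal can be trusted. We determine, up to constant factors, how much data is needed to decide whether the population contains reversed subgroups. Consider independent records, a binary cause and outcome, and $K$ subgroups fixed in advance. The minimax sample size for distinguishing no reversal from a small total reversal $\varepsilon$ has order

$$\frac{K}{\varepsilon\log K}+\frac{K}{\varepsilon^2\log^3K}.$$

No assumption is made on subgroup sizes or treatment rates. Locating half of the reversal instead requires order $K/\varepsilon^2$ records. We also find the optimal rate when subgroup sizes are known. Finally, for $d$ continuous confounders with $\beta$-Hölder joint densities and a confounder density bounded below, the smallest detectable reversal has order $(\log n/n)^{\beta/(2\beta+d)}/\log^2 n$.

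## 1. Simpson's Paradox and the Resolution of the Data

A decision maker who sees that a treatment helps on average will want to know whether it still helps when the data are broken down. Simpson's paradox (Simpson, 1951) shows that it need not: the direction can reverse in some subgroups, or in all of them. Choosing which level to act on takes causal knowledge (Pearl, 2009). But a statistical question comes first: *is there a reversal in the population at all?*

Shmueli and Yahav (2014) proposed classification and regression trees as a search tool. For binary variables, they prove that a confounder which produces the paradox is at least as good a split as the cause. With many confounders, they grow a tree and examine its terminal nodes. They point out that the significance of a split then no longer gives the significance of the paradox. They also warn that reversals in small subsamples can be missed, while a forest may report false ones. Later tree methods, such as that of Teng and Lin (2026), likewise aim to produce the subgroups themselves.

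This paper addresses the question left open by these warnings: how much evidence about reversal is contained in all the subgroups together? We show that a reversal can be detected well before it can be located. Detection is possible even when the average number of records per subgroup tends to zero.

Several literatures come close to this problem. Gail and Simon (1985) test for opposite effects in a fixed number of large subgroups. Canonne et al. (2018) test conditional *independence* in a $2\times2\times K$ table, which takes order $K^{6/7}$ records at fixed accuracy. Neykov et al. (2021) treat its continuous counterpart. Our hypothesis is one-sided, and this makes it harder. Aliakbarpour et al. (2019) test $K$ separate inequalities between pairs of probabilities, and obtain order $K/\log K$ at fixed accuracy. That problem is a special case of ours in which the cause is randomized. Juditsky and Nemirovski (2002) test positivity of a Hölder signal in white noise, and determine the rate up to a logarithmic factor.

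We give matching upper and lower bounds, including the dependence on accuracy and all logarithmic factors, while allowing confounding. To our knowledge these rates are new even when the cause is randomized.

Our general method is an established one: approximate a nonsmooth quantity by a polynomial, then estimate the polynomial without bias (Lepski et al., 1999; Cai and Low, 2011; Jiao et al., 2018; Wu and Yang, 2019). Ferreira Pinto and Harms (2025) showed for support size that Chebyshev polynomials can make testing cheaper than learning. Our lower bounds match moments at the edge of an interval, following Juditsky and Nemirovski (2002) and Blanchard et al. (2018).

The upper bounds need two further constructions. One handles unknown treatment rates in nearly empty subgroups. The other combines nested bins of a continuous confounder.

Section 2 separates locating a paradox from detecting it. Sections 3 and 4 treat categorical and continuous confounders, and Section 5 discusses implications and limits. The proofs are in the Appendix.

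## 2. Locating vs. Detecting a Paradox

### 2.1. The Amount of Reversal

We observe $n$ independent, identically distributed records $(X,Y,Z)$. The cause $X$ and outcome $Y$ take values in $\{0,1\}$, and $Z\in\{1,\dots,K\}$ labels a subgroup, or *cell*. The cells may be a full cross-classification of the confounders, or the leaves of a tree grown on separate data. Write $t_-=\max(-t,0)$ and

$$w_k=P(Z=k),\qquad c_k=\operatorname{Cov}(X,Y\mid Z=k),\qquad \Delta=\sum_{k=1}^K w_k(c_k)_- .$$

If cell $k$ has treatment rate $e_k$, then $c_k$ is $e_k(1-e_k)$ times its risk difference. So $\Delta\in[0,1/4]$ adds up the negative risk differences, with the familiar Mantel–Haenszel weights.

When the aggregate association is positive, $\Delta=0$ says that no cell is reversed. When it is negative, $\Delta=0$ says that there is a full paradox, with ties allowed. Recoding $Y$ exchanges these two cases, so one test serves both purposes.

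Causes and outcomes in $[0,1]$ are also covered. Replacing them by conditionally independent Bernoulli variables with means $X$ and $Y$ leaves every $c_k$ unchanged.

**Definition 1:** A test *detects* $\varepsilon$ if it rejects with probability at most $0.1$ whenever $\Delta=0$, and with probability at least $0.9$ whenever $\Delta\ge\varepsilon$. The *detection limit* is the infimum of the values $\varepsilon$ that some test detects.

We write $a\asymp b$ when $a/b$ lies between two positive constants. Constants are absolute, except in Section 4 and its proofs.

### 2.2. Example 1: Berkeley Admissions

Take the six departments in Table 4 of Shmueli and Yahav (2014), with $X$ indicating a male applicant. The aggregate association with admission is positive. Departments A, B, D and F are reversed, and the rounded rates give an empirical $\Delta\approx0.006$. Recoding the outcome gives $\Delta\approx0.003$, from departments C and E. The sample therefore displays a partial paradox.

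Here each cell has hundreds of records. Ten more binary confounders would leave fewer records than cells.

### 2.3. Locating the Reversed Cells

A cell-by-cell search reports a set $\mathcal A$ of cells. Its net yield is $G(\mathcal A)=-\sum_{k\in\mathcal A}w_kc_k$, and the best possible yield is $\Delta$. The following standard calculation provides our benchmark.

**Proposition 1:** *Reporting the cells that are reversed in the sample has expected yield at least $\Delta-2.5\sqrt{K/n}$. Conversely, for sufficiently large $K$ and any reporting rule, there is a population with equal cell sizes and $\Delta\ge\min\{1,\sqrt{K/n}\}/200$ in which $G(\mathcal A)<\Delta/2$ with probability at least $3/4$.*

Thus locating half of a small reversal $\varepsilon$ takes order $K/\varepsilon^2$ records.

## 3. Testing for Simpson's Paradox: Categorical Confounders

**Theorem 1:** *For all $n\ge1$ and $K\ge2$, the detection limit over all $2\times2\times K$ tables has order*

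$$\min\left\{1,\ \frac{K}{n\log K}+\sqrt{\frac{K}{n\log^3K}}\right\}.$$

*Equivalently, for $\varepsilon$ below an absolute constant, the necessary and sufficient sample size has order $K/(\varepsilon\log K)+K/(\varepsilon^2\log^3K)$.*

The lower bound uses only tables in which $X$ and $Y$ both have mean $1/2$ in every cell. Arbitrary confounding therefore costs at most a constant factor over a randomized trial. In these balanced tables, the null hypothesis says that $P(X=Y,Z=k)\ge P(X\ne Y,Z=k)$ for every $k$. So the theorem also gives the full dependence on $\varepsilon$ in the matching problem of Aliakbarpour et al. (2019).

A strong aggregate association does not make the problem easier. Replace each record, with probability $0.9$, by a record from one of two equally likely new cells, containing only $(1,1)$ and only $(0,0)$. This divides $\Delta$ by ten and makes the aggregate covariance exceed $1/6$. Using $(1,0)$ and $(0,1)$ makes it less than $-1/6$.

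### 3.1. A Test That Pools the Cells

For the expected counts $\mu=(\mu_{11},\mu_{10},\mu_{01},\mu_{00})$ of one cell, put

$$s=\sum_{x,y}\mu_{xy},\qquad D=\mu_{11}\mu_{00}-\mu_{10}\mu_{01}.$$

If the expected sample size is $\nu$, then $\nu\Delta$ is the sum of $D_-/s$ over cells, with $0/0=0$.

We need a polynomial that is slightly nonpositive when $D\ge0$ and nearly dominates $D_-/s$ when $D<0$. It may overshoot in reversed cells, since this only helps the test. The Chebyshev polynomial $T_m(\cos a)=\cos(ma)$ suits this purpose: it is bounded on $[-1,1]$ and grows rapidly outside.

For a large cell we apply $T_m$ directly to $D$. For a nearly empty cell this is too coarse, because $D$ must be divided by the small, unknown $s$. We use instead the two numbers

$$z_\pm=s\pm2\sqrt D .$$

They lie in $[0,2s]$ if the cell is not reversed, and are complex conjugates if it is. A product of Chebyshev polynomials at these two points is bounded in the first case and is a squared modulus in the second. By symmetry, it is also a polynomial in $\mu$.

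For a polynomial $P$, let $\widehat P$ replace each power $\mu_{xy}^j$ by the falling factorial $N_{xy}(N_{xy}-1)\cdots(N_{xy}-j+1)$ of the observed count. Algorithm 1 gives the test for large $K$. It does not need to know $\varepsilon$.

**Algorithm 1: Testing for reversed cells**

1. Set $L=\log K$, $m=\lfloor L/30\rfloor$, $R=125L$ and $\nu=n/4$. Take disjoint pilot and main samples with independent Poisson$(\nu)$ sizes. If there are too few records, accept.
2. In each cell, compute $\tilde s$ and $\tilde D$ from the pilot counts.
   - If $\tilde s\le100L$, set $A=R/m^2$ and
   $$P=A\{T_m(1-z_+/R)\,T_m(1-z_-/R)-1\}.\tag{1}$$
   - Otherwise, set $W=17\tilde s^{3/2}\sqrt L$. If $\tilde D<-W$, reject and stop. If $\tilde D>W$, set $A=0$ and $P=0$. If $|\tilde D|\le W$, set $A=2W/(m^2\tilde s)$ and
   $$P=A\{T_m(1-D/W)-1\}.\tag{2}$$
3. Evaluate each $\widehat P$ on the main sample. Reject if their sum exceeds $r=K/L+\sqrt{\nu K/L^3}$.

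### 3.2. Known Cell Sizes

A census or customer database sometimes supplies the $w_k$. They say nothing about the direction of any association, yet they change the detection limit.

**Theorem 2:** *Suppose that the test may depend on the true $w_1,\dots,w_K$. For all $n\ge1$ and $K\ge2$, the largest detection limit over choices of these sizes has order*

$$\left(\frac{\log(eK\log K/n)}{\log K}\right)^2\ \text{ if }n\le K\log K,\qquad \sqrt{\frac{K}{n\log^3K}}\ \text{ if }n\ge K\log K.$$

*Equal cell sizes attain this order.*

For fixed small $\varepsilon$ and growing $K$, the required sample size falls from order $K/\log K$ to $K^{1-\Theta(\sqrt\varepsilon)}$. The reason is that repeated records come disproportionately from large cells, which can mask reversals in small ones. Known sizes let us undo this imbalance.

### 3.3. Example 2: About One Record per Cell

Table 1 compares the three tasks when the numbers of records and cells are close. With one record per cell on average, even a reversal of constant size can be impossible to locate. Reversals tending to zero can nevertheless be detected.

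TABLE 1. *Order of the smallest reversal that can be handled in the worst case, with $L=\log K$*

| Task | $n=K/\sqrt L$ | $n=K$ | $n=KL$ |
|---|---|---|---|
| Locate half of it | $1$ | $1$ | $L^{-1/2}$ |
| Detect, sizes unknown | $L^{-1/2}$ | $L^{-1}$ | $L^{-2}$ |
| Detect, sizes known | $(\log L/L)^2$ | $(\log L/L)^2$ | $L^{-2}$ |

## 4. Continuous Confounders: A Tree of Nested Bins

Now let $Z\in[0,1]^d$, and write $f_{xy}(z)$ for the joint density of $(X=x,Y=y,Z=z)$. The amount of reversal is

$$\Delta=E\big[\operatorname{Cov}(X,Y\mid Z)_-\big].$$

Binning raises a new difficulty. Wide bins can conceal a reversal, or create one through the confounding left inside them. Narrow bins are noisy.

Fix $\beta>0$, $H\ge1$ and $0<b\le1$. We call a function $\beta$-Hölder if its derivatives of orders $0,\dots,\lceil\beta\rceil-1$ are bounded by $H$, and those of the highest order are Hölder continuous with exponent $\beta-\lceil\beta\rceil+1$ and constant $H$.

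**Theorem 3:** *Over the populations in which all four $f_{xy}$ are $\beta$-Hölder and $\sum_{x,y}f_{xy}\ge b$, the detection limit for sufficiently large $n$ has order*

$$\frac1{\log^2n}\left(\frac{\log n}{n}\right)^{\beta/(2\beta+d)}.$$

*The test and the constants depend on $\beta,d,H$ and $b$.*

The second factor is the usual rate for estimating a Hölder function uniformly. Testing gains a factor $\log^2n$ over it. The theorem thus identifies, for the $L^1$ distance in our sampling model, the logarithmic factor of the kind left undetermined by Juditsky and Nemirovski (2002).

The test starts with the bins suited to uniform estimation and splits them repeatedly. The association at a point is its coarse value plus a correction from each level of this tree. We expand a Chebyshev polynomial of that sum, keeping fewer and fewer powers of the deeper corrections. Smoothness makes the omitted terms small, and omitting them controls the noise from the narrow bins.

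## 5. Discussion

Our results answer three practical questions.

1. **Must the subgroups be large enough to analyze separately?** No. Order $K/\log K$ records suffice to detect a fixed amount of reversal.
2. **When can an analyst conclude that there is no paradox?** Only up to the detection limit. Below it, every test with controlled false alarms misses some populations with reversed cells. For unrestricted tables on $k$ binary confounders, even fixed small accuracy needs order $2^k/k$ records.
3. **What outside information helps?** In sparse tables, knowing the distribution of the confounders saves a power of $K$ at fixed small accuracy.

The results concern worst-case rates. We have not tuned the constants, and the test as stated is not intended for tables of everyday size.

The categorical theorems also concern one partition chosen independently of the test data. They do not cover a search over trees on those same data. Nor does the absence of reversal in one table imply its absence in a coarser one, which is the paradox itself.

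Finally, rejection establishes a reversed association. Whether to act on it remains a causal question.

## References

Aliakbarpour, M., Gouleakis, T., Peebles, J., Rubinfeld, R. and Yodpinyanee, A. (2019), "Towards testing monotonicity of distributions over general posets", *Conference on Learning Theory*.

Blanchard, G., Carpentier, A. and Gutzeit, M. (2018), "Minimax Euclidean separation rates for testing convex hypotheses in $\mathbb R^d$", *Electronic Journal of Statistics*, vol 12.

Cai, T. T. and Low, M. G. (2011), "Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional", *Annals of Statistics*, vol 39.

Canonne, C. L., Diakonikolas, I., Kane, D. M. and Stewart, A. (2018), "Testing conditional independence of discrete distributions", *Symposium on Theory of Computing*; arXiv:1711.11560.

Ferreira Pinto Jr., R. and Harms, N. (2025), "Testing support size more efficiently than learning histograms", *Symposium on Theory of Computing*.

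Gail, M. and Simon, R. (1985), "Testing for qualitative interactions between treatment effects and patient subsets", *Biometrics*, vol 41.

Jiao, J., Han, Y. and Weissman, T. (2018), "Minimax estimation of the $L_1$ distance", *IEEE Transactions on Information Theory*, vol 64.

Juditsky, A. and Nemirovski, A. (2002), "On nonparametric tests of positivity/monotonicity/convexity", *Annals of Statistics*, vol 30.

Lepski, O., Nemirovski, A. and Spokoiny, V. (1999), "On estimation of the $L_r$ norm of a regression function", *Probability Theory and Related Fields*, vol 113.

Neykov, M., Balakrishnan, S. and Wasserman, L. (2021), "Minimax optimal conditional independence testing", *Annals of Statistics*, vol 49.

Pearl, J. (2009), *Causality*, 2nd edition, Cambridge University Press.

Shmueli, G. and Yahav, I. (2014), "The forest or the trees? Tackling Simpson's paradox with classification and regression trees", Working Paper, Indian School of Business.

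Simpson, E. H. (1951), "The interpretation of interaction in contingency tables", *Journal of the Royal Statistical Society B*, vol 13.

Teng, X. and Lin, Y.-R. (2026), "De-paradox Tree: Breaking down Simpson's paradox via a kernel-based partition algorithm", arXiv:2603.02174.

Wu, Y. and Yang, P. (2019), "Chebyshev polynomials, moment matching, and optimal estimation of the unseen", *Annals of Statistics*, vol 47.

## Appendix: Proofs of the Detection Limits

The letter $C$ denotes constants that may change between occurrences. We use these standard properties of Chebyshev polynomials:

$$|T_m|\le1\text{ on }[-1,1],\qquad T_m(1+t)\ge1+m^2t\ \ (t\ge0),\qquad |T_m(z)|\le(2|z|+1)^m\ \ (z\in\mathbb C).\tag{3}$$

The absolute values of the coefficients of $T_m$ sum to at most $3^m$. This and the last bound in (3) follow from $T_{m+1}=2zT_m-T_{m-1}$.

Independent Poisson samples of total expected size at most $n/2$ can be drawn from the $n$ records, except with probability $O(1/n)$. In such samples, counts in disjoint sets are independent.

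### A.1. The Benchmark

**Objective:** to prove Proposition 1 and dispose of bounded $K$ in the upper bound of Theorem 1.

Since $4|D|\le s^2$, each partial derivative of $D/s$ is at most $5/4$ in absolute value. The empirical table has expected $\ell_1$ error at most $2\sqrt{K/n}$. Hence

$$E\sum_k|\hat w_k\hat c_k-w_kc_k|\le2.5\sqrt{K/n}.\tag{4}$$

A misclassified cell loses at most its term in this sum, which proves the first claim. Markov's inequality also shows that the empirical $\Delta$ detects $C\sqrt{K/n}$. This is the upper bound of Theorem 1 when $K$ is bounded.

For the converse, consider the tables

$$P(X=x,Y=y,Z=k)=\frac{1+a\theta_k(2x-1)(2y-1)}{4K},\qquad c_k=\frac{a\theta_k}4.\tag{5}$$

Take independent fair signs $\theta_k$ and $a=\min\{1,\sqrt{K/n}/20\}$. Given the data, the signs remain independent, with means $\bar\theta_k$, say. Each record in cell $k$ carries mutual information at most $a^2$ about $\theta_k$. Pinsker's inequality therefore gives $E\bar\theta_k^2\le2a^2n/K$, and

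$$E\Big(K^{-1}\sum_{k\in\mathcal A}\theta_k\Big)^2\le\frac{2a^2n}K+\frac1K.$$

Thus $P(G(\mathcal A)\ge a/20)\le1/8+25/K$. Meanwhile $\Delta\ge a/10$ with probability tending to one. Some fixed choice of signs has the required properties. ∎

### A.2. Unknown Cell Sizes

**Objective:** to show that Algorithm 1 attains the rate in Theorem 1. We first bound the variance of a polynomial estimate, then establish the key property of (1).

**Lemma 1:** *Let the four counts be independent Poisson variables with means $\mu$. Let $P$ have degree at most $q\ge1$. If $|P|\le M$ on the complex polydisc of radius $\rho>0$ about $\mu$, and $\rho^2\ge qs$, then $E\widehat P=P(\mu)$ and $E\widehat P^2\le16M^2$.*

**Proof:** For a Poisson variable $N$ with mean $u$,

$$E(1+t)^N=e^{ut},\qquad E(1+t)^N(1+t')^N=e^{ut}e^{ut'}e^{utt'}.$$

Comparing coefficients gives unbiasedness and

$$E\widehat P^2=\sum_\alpha\frac{\mu^\alpha(\partial^\alpha P(\mu))^2}{\alpha!}.$$

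By Cauchy's inequality, the term indexed by $\alpha$ is at most $M^2\prod_i\alpha_i!/q^{\alpha_i}$. Finally, $\sum_{j=0}^qj!/q^j\le2$. ∎

**Lemma 2:** *Suppose $s\le R$. The function $Q=T_m(1-z_+/R)T_m(1-z_-/R)$ is a polynomial in $\mu$ of degree at most $2m$. If $D\ge0$, then $|Q|\le1$. If $D<0$, then $Q\ge m^2|D|/(sR)$.*

**Proof:** $Q$ is symmetric in $z_\pm$ and has total degree $2m$. The first claim follows because $z_++z_-=2s$ and $z_+z_-=s^2-4D$ have degrees one and two in $\mu$. If $D\ge0$, both $z_\pm$ lie in $[0,2R]$, so (3) gives $|Q|\le1$.

If $D<0$, write $1-z_+/R=\cos(u+iv)$ with $u,v$ real. Taking imaginary parts gives

$$\sin^2u\,\sinh^2v=4|D|/R^2.$$

Since $2\sqrt{|D|}\le s\le R$, we have $|z_+|\le2s$ and $|2-z_+/R|\le2$. Therefore

$$\sin^2u\le|\sin(u+iv)|^2=|z_+/R|\,|2-z_+/R|\le4s/R.$$

It follows that $\sinh^2v\ge|D|/(sR)$. As $z_-$ is the conjugate of $z_+$,

$$Q=|\cos(mu+imv)|^2\ge\sinh^2(mv)\ge m^2\sinh^2v.\qquad∎$$

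**Proof of the upper bound in Theorem 1:** We may assume that $K$ is large. We may also assume $n\ge K/L$, since the detection limit never exceeds $1/4$.

A Poisson variable with mean $u$ satisfies $P(|N-u|>\sqrt{2ut}+t)\le2e^{-t}$. Take $t=2L$. With probability at least $1-10/K$, in every cell the four pilot counts and their total are within $2\sqrt{sL}+2L$ of their means. Condition on such a pilot sample.

We claim that each cell either triggers a correct rejection, or satisfies

$$D\ge0\ \Rightarrow\ P(\mu)\le0,\qquad P(\mu)\ge D_-/s-2A,\qquad E\widehat P^2\le64A^2\sqrt K,\tag{6}$$

with $A\le C(1/L+\sqrt s/L^{3/2})$.

*Small cells.* If $\tilde s\le100L$, then $s\le R$. Lemma 2 gives the first two parts of (6), and $A\le C/L$.

On the polydisc of radius $R$ about $\mu$, the moduli of the coordinates sum to at most $5R$. Hence $|z_\pm|\le10R$ there, and (3) gives $|P|\le2A\cdot529^m$. Since $529^{2m}\le\sqrt K$, Lemma 1 gives the third part.

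*Large cells.* If $\tilde s>100L$, then $s\ge64L$. The pilot errors are at most $\delta=3\sqrt{sL}\le s/2$, so $s/2\le\tilde s\le2s$. Changing each coordinate of $\mu$ by a complex number of modulus at most $\delta$ changes $D$ by at most

$$\delta s+2\delta^2\le6s^{3/2}\sqrt L\le W.$$

Thus $\tilde D<-W$ implies $D<0$, and the rejection is correct. Likewise $\tilde D>W$ implies $D>0$, and (6) holds with $P=0$.

In the remaining case $|D|\le2W$. By (3), the polynomial (2) lies in $[-2A,0]$ when $D\ge0$. When $D<0$ it is at least $2|D|/\tilde s\ge|D|/s$. On the polydisc of radius $\delta$ we have $|D|\le3W$, so $|P|\le2A\cdot9^m$ and Lemma 1 applies. Finally, $A=34\sqrt{\tilde sL}/m^2\le C\sqrt s/L^{3/2}$. This proves the claim.

*Summing.* The values of $s$ sum to $\nu$. Consequently $\sum A\le Cr$ and $\sum A^2\le Cr^2/K$. The final statistic has variance at most $Cr^2/\sqrt K$. Its mean is nonpositive if $\Delta=0$, and is always at least $\nu\Delta-Cr$.

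If $\nu\Delta$ is a sufficiently large multiple of $r$, Chebyshev's inequality makes both error probabilities $O(K^{-1/2})$. ∎

### A.3. Known Cell Sizes

**Objective:** to prove the upper bound in Theorem 2 by reweighting the cells that happen to receive many records.

For $n\ge KL$ it follows from Theorem 1. Otherwise put

$$\lambda=n/K,\qquad \ell=\log(eL/\lambda),\qquad m=\lfloor L/(40\ell)\rfloor.$$

If $m=0$, the claimed rate is bounded below by a constant and there is nothing to prove. If $m\ge1$, then $n\ge K^{39/40}\ge e^{39}$. We use a Poisson sample of mean size $n/2$ to detect $3/m^2$.

Split cell $k$ at random into $\lceil Kw_k\rceil$ equal parts. This preserves $\Delta$ and leaves at most $2K$ cells, with sizes $w_k=t_k/K$ and $t_k\le1$. Discard those with $t_k<m^{-2}$. They contribute at most $1/(2m^2)$ to $\Delta$. For the rest, set

$$m_k=\lceil m\sqrt{t_k}\rceil\le2m\sqrt{t_k},\qquad q_k(c)=\frac{T_{m_k}(1-8c)-1}{8m_k^2}.$$

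By (3), $q_k\le0$ on $[0,1/4]$ and $q_k(c)\ge c_--1/(4m_k^2)$ on $[-1/4,1/4]$. Thus $\sum w_kq_k(c_k)$ is nonpositive under the null hypothesis, and is always at least $\Delta-1/m^2$.

Two records from cell $k$ give the unbiased estimate $1-4(X-X')(Y-Y')$ of $1-8c_k$. Its modulus is at most five. Products over disjoint pairs therefore give an unbiased estimate $\hat q_k$ of $q_k(c_k)$ from $2m_k$ records, with $|\hat q_k|\le15^{m_k}$.

Let $N_k$ be the number of records in the cell. The probability $p_k=P(N_k\ge2m_k)$ is known, so we can form the unbiased statistic

$$S=\sum_k\frac{w_k\hat q_k}{p_k}\mathbf 1\{N_k\ge2m_k\}.$$

Splitting a Poisson variable of mean $u$ into $j$ independent parts shows that it is at least $j$ with probability at least $(1-e^{-u/j})^j\ge(1+j/u)^{-j}$. Using this and Bernoulli's inequality,

$$\frac1{p_k}\le\left(1+\frac{8m}{\lambda\sqrt{t_k}}\right)^{4m\sqrt{t_k}}\le\left(1+\frac{8m}\lambda\right)^{4m}\le\left(\frac{9L}\lambda\right)^{4m}.$$

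Since $\sum w_k^2\le1/K$,

$$\operatorname{Var}S\le K^{-1}(135L/\lambda)^{4m}\le K^{-1}e^{20m\ell}\le K^{-1/2}\le e^{-20m}.$$

Rejecting when $S>1/m^2$ therefore detects $3/m^2$. ∎

### A.4. Continuous Confounders

**Objective:** to prove the upper bound in Theorem 3. We construct a polynomial that behaves like $T_m$ but has low degree in the noisy, fine-scale variables.

In this section $L=\log n$ and $D(z)=f_{11}f_{00}-f_{10}f_{01}$. Since $\Delta=\int D_-/\sum f_{xy}$, we have $\int D_-\ge b\Delta$, and the null hypothesis is $D\ge0$. Set

$$h=\big\lceil(n/L)^{1/(2\beta+d)}\big\rceil^{-1},\qquad h_j=2^{-j}h,\qquad r_j=2^{-j\beta},\qquad J=\lceil(3/\beta)\log_2L\rceil.$$

Then $r_J\le L^{-3}$ and $nh^{2\beta+d}\asymp L$. Let $m=\lfloor\gamma L\rfloor$, where the constant $\gamma\in(0,1)$ is chosen in Step 3.

**Step 1: Nested bins.** For $0\le j\le J$, project each $f_{xy}$ onto the polynomials of degree below $\beta$ on every grid cube of side $h_j$. The projection kernel is supported within cubes and bounded by $Ch_j^{-d}$. By Taylor's theorem, the uniform approximation error is at most $Ch_j^\beta$. Let $D_j$ be the determinant of the four projections.

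From a Poisson sample of mean size $\nu\ge h_j^{-d}$, the four empirical projections at $z$ are independent and unbiased, with variances at most $C/(\nu h_j^d)$. Their determinant is thus unbiased for $D_j(z)$, with the same variance bound up to a constant.

Use a pilot sample of mean size $n/4$ to compute this estimate at level zero, and call it $\tilde D$. Each cube has a fixed number of projection coefficients. Bernstein's inequality and a union bound show that, for $W$ a sufficiently large constant multiple of $h^\beta$,

$$\|\tilde D-D\|_\infty\le W$$

with probability tending to one. Enlarge that constant so that also

$$\|D_j-D\|_\infty\le Wr_j\quad(j\ge0),\qquad \|D_j-D_{j-1}\|_\infty\le Wr_j\quad(j\ge1).$$

Condition on a successful pilot. If $\tilde D<-W$ somewhere, reject, which is correct. Otherwise let $U=\{z:|\tilde D(z)|\le W\}$. We have $D>0$ outside $U$ and $|D|\le2W$ on $U$.

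For $z\in U$, define

$$v^*=1-D/W,\qquad v_0=1-D_0/W,\qquad v_j=(D_{j-1}-D_j)/W\quad(1\le j\le J).$$

Then $v^*\in[-1,3]$, $|v_0|\le4$, $|v_j|\le r_j$ for $j\ge1$, and $|v^*-\sum_jv_j|\le r_J$.

**Step 2: Truncating the polynomial.** Put $B=\max\{1,T_m(v^*)\}$. For every complex $\zeta$,

$$|T_m(v^*+\zeta)|\le2B\,e^{m\sqrt{2|\zeta|}}.\tag{7}$$

To see this, define $g(t)\ge0$ by $\cosh g(t)=(|t-1|+|t+1|)/2$. Writing $t$ as the cosine of a complex angle gives $|T_m(t)|\le e^{mg(t)}$. Also $e^{mg(v^*)}\le2B$. Now (7) follows from

$$\cosh g(v^*+\zeta)\le\cosh g(v^*)+|\zeta|\le\cosh\big(g(v^*)+\sqrt{2|\zeta|}\big).$$

Let $\kappa=\sqrt{8/(1-2^{-\beta})}$, $k_0=m$, and

$$k_j=\lceil2\kappa m\sqrt{r_j}\rceil+2J+4\qquad(1\le j\le J).$$

Expand $T_m(v_0+\dots+v_J)$ into monomials. Delete those in which some $v_j$ has exponent above $k_j$, and call the result $Q$. We claim that, for large $n$,

$$|Q(v_0,\dots,v_J)-T_m(v^*)|\le B/2.\tag{8}$$

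Group the deleted monomials by the *largest* index $j\ge1$ at which the cap is exceeded. Within group $j$ there is no restriction on the exponents of $v_0,\dots,v_{j-1}$. We may therefore fix those variables at their actual values, and view the original polynomial as a function of the remaining ones.

On the polydisc with radii $2r_j,\dots,2r_J$ about zero, the argument of $T_m$ is within

$$r_J+3\sum_{i\ge j}r_i\le\kappa^2r_j/2$$

of $v^*$. By (7) and Cauchy's inequality, the term with exponents $\alpha=(\alpha_j,\dots,\alpha_J)$ contributes at most $2Be^{\kappa m\sqrt{r_j}}2^{-|\alpha|}$. Summing over $\alpha_j>k_j$ bounds group $j$ by

$$2Be^{\kappa m\sqrt{r_j}}2^{J-k_j}\le B\,2^{-J-3}.$$

All groups together contribute at most $B/4$.

Finally, apply (7) on the disc $|\zeta|\le m^{-2}$. The Schwarz lemma gives

$$\Big|T_m\Big(\sum_jv_j\Big)-T_m(v^*)\Big|\le CBm^2r_J\le CB/L.$$

This proves (8). Combining it with (3), we obtain on $U$

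$$D\ge0\ \Rightarrow\ Q\le\frac32,\qquad Q\ge\frac{m^2D_-}{2W}-\frac32.\tag{9}$$

**Step 3: Estimating the polynomial.** Give level $j$ its own $k_j$ independent Poisson samples, each of mean size $n2^{-j-3}/k_j$. Their total expected size is at most $n/4$. Each mean size exceeds $h_j^{-d}$ for large $n$, since $nh^d$ grows as a power of $n$ while $k_j$ and $2^J$ are at most powers of $L$.

Each sample gives an unbiased estimate $\hat v_j(z)$. As $k_j\le CL$,

$$E\hat v_j^2\le16+\frac{Ck_j2^j}{nh_j^dW^2}\le C^{j+1}.$$

In $Q$, replace $v_j^\alpha$ by the product of the first $\alpha$ estimates at level $j$. The result $\widehat Q(z)$ is unbiased.

By (3) and Cauchy's inequality with radii $r_0,\dots,r_J$, the coefficient of $\prod v_j^{\alpha_j}$ has modulus at most $C^m\prod r_j^{-\alpha_j}$. Minkowski's inequality now yields

$$\big(E\widehat Q(z)^2\big)^{1/2}\le\exp\Big(C\sum_{j=0}^J(j+1)k_j\Big)\le e^{C(m+J^3)}.$$

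The last step uses $\sum_j(j+1)\sqrt{r_j}<\infty$. The constant does not depend on $\gamma$, and $J^3=o(L)$. We can thus choose $\gamma$ so that $E\widehat Q(z)^2\le h^{-d/2}$ for large $n$.

**Step 4: The test.** Let $S=\int_U\widehat Q(z)\,dz$. Given the pilot, the contributions of the $h^{-d}$ coarse cubes are independent. Each has variance at most $h^{2d}h^{-d/2}$, so $\operatorname{Var}S\le h^{d/2}\to0$.

By (9), $ES\le3/2$ under the null hypothesis, and $ES\ge5/2$ when $\Delta\ge8W/(bm^2)$. Rejecting when $S>2$ therefore detects $Ch^\beta/L^2$. ∎

### A.5. Lower Bounds

**Objective:** to construct populations with and without reversals whose samples are nearly indistinguishable. The same two priors serve all three theorems.

**Lemma 3:** *Let $m\ge2$ and $\eta=m^{-2}$. There are probability measures $\pi_0$ on $[0,1]$ and $\pi_1$ on $\{-\eta\}\cup[0,1]$ with the same first $m$ moments, such that $\pi_1(\{-\eta\})\ge1/15$ and $\int|\theta|\,d\pi_i\le23\eta$.*

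**Proof:** Use Lagrange interpolation at $t_j=\sin^2(j\pi/2m)$, $0\le j\le m$, to write $q(-\eta)=\sum_j l_jq(t_j)$ for polynomials of degree at most $m$. The sign of $l_j$ is $(-1)^j=T_m(1-2t_j)$. Hence

$$\sum_j|l_j|=T_m(1+2\eta)\le\cosh2<4.$$

The signed measure $\sigma$ with mass $1$ at $-\eta$ and $-l_j$ at $t_j$ annihilates these polynomials and has total variation at most five.

To reduce its first absolute moment we divide by a linear factor, a device used by Wu and Yang (2019). Define $\sigma'$ by

$$\int q\,d\sigma'=\int\eta\,\frac{q(t)-q(\eta/2)}{\eta/2-t}\,d\sigma(t).$$

This measure also annihilates polynomials of degree at most $m$, and has mass $2/3$ at $-\eta$.

Since $t_1\ge\eta$, we have $|\eta/2-t|\ge\max(\eta,|t|)/2$ on the support of $\sigma$. So $\sigma'$ has total variation at most $20$, and $\int|t|\,d|\sigma'|\le15\eta$. Its positive and negative parts have a common mass in $[2/3,10]$. Normalize them to obtain $\pi_1$ and $\pi_0$. ∎

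**Lemma 4:** *Consider $K$ independent Poisson processes with nonnegative intensities $(1+(\theta_k-\theta_*)\phi)\,d\Lambda$, where $\theta_*\in\{0,1/2\}$ and $I=\int\phi^2d\Lambda\le m$. Draw the $\theta_k$ independently, either all from $\pi_0$ or all from $\pi_1$. The two laws of the data have total variation distance at most $K(eI/m)^{m/2}$.*

**Proof:** Relative to intensity $\Lambda$, the likelihood ratios at $\theta$ and $\theta'$ have inner product $\exp\{I(\theta-\theta_*)(\theta'-\theta_*)\}$. Expand the exponential and use the matching moments and $|\theta-\theta_*|\le1$. The squared $L^2$ distance between the two mixture likelihood ratios of one process is at most

$$4\sum_{j>m}I^j/j!\le4(eI/m)^m.$$

Total variation is at most half the $L^2$ distance, and is subadditive over independent processes. ∎

**The reduction.** In each construction below, the population is the normalized intensity. We verify three conditions:

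- The total intensity is at least $4n$.
- $\Delta=0$ under $\pi_0$, while $\Delta\ge\varepsilon$ with probability at least $0.9$ under $\pi_1$.
- The bound of Lemma 4 is at most $1/K\le0.1$.

These rule out a test that detects $\varepsilon$. Indeed, the process supplies $n$ records except with probability at most $(4e^{-3})^n<0.2$. Such a test would distinguish the two mixtures with total error at most $0.7$, whereas their distance forces total error at least $0.9$.

For large $K$, with probability at least $0.99$ under $\pi_1$, at least $K/30$ of the $\theta_k$ equal $-\eta$. Also, the third condition holds whenever

$$m=\lceil4\log K\rceil\quad\text{and}\quad I\le m/9.\tag{10}$$

For bounded $K$, the rates in Theorems 1 and 2 are at most $C/\sqrt n$. That lower bound follows from Pinsker's inequality applied to (5), with $a=1/(2\sqrt n)$ and all $\theta_k$ equal to $0$ or all equal to $-1$. We may therefore take $K$ large, and again write $L=\log K$.

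**Proof of the lower bound in Theorem 1:** Take $m=\lceil4L\rceil$,

$$u=\max\{2n/K,\,1/m\},\qquad a=(m+\sqrt{um})/100,$$

and give cell $k$ the intensities

$$\mu_{11}=\mu_{00}=u+a\theta_k,\qquad\mu_{10}=\mu_{01}=u.$$

Since $a\eta\le u/50$, these are positive and their total is at least $3Ku\ge4n$. With $\theta_*=1/2$ we have $I=2a^2/(u+a/2)\le m/9$, so (10) holds.

In cell $k$, $D/s=a\theta_k/2$. By Lemma 3, $E\sum_k2a|\theta_k|\le Ku$. Thus the total intensity is at most $104Ku$ with probability at least $0.99$. Under $\pi_1$, with probability at least $0.98$,

$$\Delta\ge\frac{(K/30)(a\eta/2)}{104Ku}\asymp\frac1{um}+\frac1{\sqrt{um^3}}.$$

This is the claimed rate when $u=2n/K$, and is bounded below by a constant when $u=1/m$. ∎

**Proof of the lower bound in Theorem 2:** Use $4n$ times the tables (5), whose cell sizes are all $1/K$. With $\lambda=n/K$ and $\theta_*=0$, we have $I=4\lambda a^2$. Under $\pi_1$, $\Delta\ge a/(120m^2)$ with probability at least $0.99$.

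If $\lambda\ge L$, take $m=\lceil4L\rceil$ and $a=\sqrt{m/\lambda}/6\le1$. Then (10) holds and $a/m^2\asymp(\lambda L^3)^{-1/2}$.

If $\lambda<L$, put $\ell=\log(eL/\lambda)\in[1,2L]$, and take $a=1/6$ and $m=\lceil8L/\ell\rceil$. Then

$$eI/m\le e^2\ell e^{-\ell}/72\le e^{-\ell/2}.$$

Lemma 4 gives distance at most $Ke^{-m\ell/4}\le1/K$, and $a/m^2\asymp(\ell/L)^2$. ∎

**Proof of the lower bound in Theorem 3:** Take $h$ as in Section A.4, $K=h^{-d}$ and $m=\lceil4\log K\rceil\asymp\log n$. Fix a nonzero smooth function $0\le\psi\le1$ supported inside the unit cube, and let $\psi_k$ be its rescaled copy on grid cube $k$. Use $4n$ times the densities

$$f_{xy}(z)=\frac14\Big(1+a(2x-1)(2y-1)\sum_k\theta_k\psi_k(z)\Big),\qquad a=a_0h^\beta.$$

Here $Z$ is uniform. For a sufficiently small constant $a_0$, all these densities are $\beta$-Hölder, and

$$I\le4na^2h^d\le4a_0^2\log n\le m/9.$$

So (10) holds with $\theta_*=0$. On cube $k$ the conditional covariance is $a\theta_k\psi_k/4$. Hence $\Delta=0$ under $\pi_0$, while under $\pi_1$, with probability at least $0.99$,

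$$\Delta\ge\frac{a\int\psi}{120m^2}\asymp\frac{h^\beta}{\log^2n}.\qquad∎$$
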